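# A Square-Root Law for Solver Error in Information Abstractions of Zero-Sum Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large extensive-form games are commonly handled by building a small abstraction and solving it approximately. Kroer and Sandholm bound the error of the result by the solver's error $\delta$ plus abstraction terms. We determine, up to absolute constants, the best worst-case guarantee that small *information abstractions*, which merge information sets and keep all actions, can give in two-player zero-sum games with payoffs in $[-1,1]$. It is $\Theta(\min\{1,\sqrt{k\delta}\})$, where the *width* $k$ is at most the number of betting sequences in a card game. For the lower bound we construct games with $n$ information sets in which every information abstraction of size at most $n^{0.97}$, with or without perfect recall, has a $\delta$-Nash equilibrium with that much regret in the original game. For the upper bound we show that a matching abstraction always exists, of size depending only on $\delta$ and on the numbers of moves and of actions per move. In games with binary moves, small perfect-recall abstractions can require precision exponentially small in the depth even to guarantee a fixed small regret. We also show that the upper bound fails for general-sum games.

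**Keywords:** Extensive-form game · abstraction · approximate equilibrium · exploitability · lower bound.

## 1 Introduction

A standard way to play a large imperfect-information game is to merge similar decision points, run an iterative solver on the smaller game, and use its output in the original game. New methods for the first step continue to appear, and they are judged by the exploitability of the final strategy [4, 9]. That strategy suffers from two errors: the abstraction discards information, and the solver stops early.

The first error has received most of the theoretical attention. Waugh et al. [15] show that refining an abstraction can make its equilibria more exploitable. Lanctot et al. [8] give guarantees for counterfactual regret minimization [17] in a class of imperfect-recall abstractions. Kroer and Sandholm [5, 6] give guarantees for exact equilibria and for strategies with bounded counterfactual regret. Zhang and Sandholm [16] prove size lower bounds for a different object, a part of the game tree that certifies an approximate equilibrium. Gensbittel et al. [2] show that no finite list of information structures approximates all others to arbitrary accuracy, uniformly over zero-sum payoffs.

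The closest work is the unified framework of Kroer and Sandholm [7], which treats the second error as well. They show that a $\delta$-Nash equilibrium of an acyclic abstraction has regret in the original game at most $\delta$ plus terms that compare the two games. These terms depend on the abstraction and on the computed strategy. This leaves open how small they can be made by a good choice of a small abstraction. In particular, one might hope for small abstractions that pass the solver's error through at face value.

In this paper we show that this is impossible, and we find the rate that replaces it. We consider two-player zero-sum games with payoffs in $[-1,1]$, and abstractions that merge information sets but keep all actions. In the worst case, small abstractions turn solver error $\delta$ into regret of order $\min\{1,\sqrt{k\delta}\}$, where $k$ is the width of the game (Theorem 1). The lower bound holds even if the abstraction is chosen with knowledge of $\delta$ and unlimited computation. The width can be exponential in the depth, so the amplification can be very large. We then show that the rate is attained in every such game, by an abstraction whose size does not depend on the number of Chance outcomes (Theorem 2). To our knowledge, neither bound was previously known.

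Both results concern guarantees that hold for *all* $\delta$-Nash equilibria of the abstraction, as in [7]. They do not say which of these a particular solver returns.

## 2 Extensive-form games and their width

We consider finite two-player extensive-form games $\Gamma$ with perfect recall, positive Chance probabilities, and payoffs $u_1,u_2\in[-1,1]$. Except in Section 6.1, $u_2=-u_1$. The actions at an information set $I$ are numbered $1,\dots,|A_I|$.

The *size* of $\Gamma$ is its number of information sets. Its *depth* is the largest number of moves that one player makes in a play, and its *branching* is $\max_I|A_I|$. Neither depth nor branching restricts Chance.

Strategies are behavioral. The *regret* of a profile is the largest amount that either player can gain by deviating. A *$\delta$-Nash equilibrium* is a profile with regret at most $\delta$.

The information sets of a player form a forest. An *antichain* is a set of them in which none is an ancestor of another. For a strategy $x$, let $x[I]$ be the product of the probabilities that $x$ gives to the player's own actions leading to $I$. In the sequence form [14], the strategies of a player form a polytope, $x[I]$ is linear, and expected payoffs are bilinear. Convex combinations of strategies are always taken in this form.

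**Definition 1 (Width).** *The weight $w(I)$ of an information set is the largest probability with which any strategy profile reaches it. The width of $\Gamma$ is the largest total weight of an antichain of either player.*

In a card game, the information sets that share a betting sequence have total weight at most 1. The width is therefore at most the number of betting sequences, whatever the size of the deck. We will use the following elementary facts. Proofs omitted from the main text are in the appendix.

**Lemma 1.** *Let $\Gamma$ have depth at most $h$, branching at most $m$, and width at most $k$. Let $x,x'$ be strategies of one player, and fix a strategy of the other.*

1. *Weights do not increase down the forest, and each player's weights sum to at most $hk$. The width is at most $m^{2h}$.*
2. *If $x$ and $x'$ are within $\eta$ in $\ell_1$ distance at every information set, then their payoffs differ by at most $h\eta$, and $|x[I]-x'[I]|\le h\eta$ for all $I$.*
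3. *If $x$ and $x'$ differ only at or below an antichain $\mathcal A$, then their payoffs differ by at most $2\sum_{I\in\mathcal A}x[I]w(I)$.*

## 3 Information abstractions

**Definition 2 (Abstraction).** *An abstraction partitions each player's information sets into buckets, such that the members of a bucket have the same action set. Its size is the number of buckets. An abstract strategy is a strategy that is constant on buckets. The abstraction has perfect recall if all members of a bucket have the same sequence of earlier bucket-action pairs of that player.*

A $\delta$-Nash equilibrium *of the abstraction* is a profile of abstract strategies from which no abstract deviation gains more than $\delta$. It is also a profile of $\Gamma$, and we are interested in its regret there. In the terminology of [7], the action mapping is the identity, so the lifted strategy is unique. We do not consider abstractions that delete, merge, or relabel actions.

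The framework of [7] also lets the abstract game have its own payoffs and Chance probabilities. We call an abstraction *$\gamma$-distorted* if these are altered so that, under every abstract profile, each player's expected payoff changes by at most $\gamma$. Abstractions are undistorted unless we say otherwise.

Finally, we say that a guarantee is *attainable at width $k$* if, for all $h$ and $m$, there is an $N$ with the following property. Every zero-sum game of depth at most $h$, branching at most $m$, and width at most $k$ has an abstraction of size at most $N$ that satisfies the guarantee.

## 4 Games in which every small abstraction overlooks a deviation

Fix integers $k,R\ge1$ and a number $p\in(0,1]$. Put
$$a=2^{-9},\qquad \varphi=\frac{5p}{16k}.$$
The game $\Gamma(k,p,R)$ has three stages. Neither player ever observes a move of the other.

**Opening.** Each player stays *out* or enters through one of $k$ *doors*. A player who enters pays $\varphi$ to the opponent.

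**Deal.** Chance secretly picks one player, uniformly, to be the *sender*. The other is the *receiver*. It draws $s$ uniformly from $\{\pm1\}^R$, with coordinates indexed modulo $R$. It also draws independent signs $\xi_r$ with $\mathbb E\,\xi_r=\frac12$, and sets
$$t_{r+1}=\xi_r s_r .$$
The sender's signal is $s$ and the receiver's is $t$. Each signal is uniform, and the players are not told their roles.

**Play.** A player who entered makes one further move, knowing only her door and her signal. The move consists of

- a *guess* in $\{\pm1\}$,
- a *target* in $\{1,\dots,k\}$,
- a *toll* in $\{0,1\}$, and
- a list of $k$ *bets*, each in $\{-1,1,\star\}$.

Only the bet indexed by her own door counts. A bet $\pm1$ has value $\pm1$, and the value of $\star$ is coordinate 0 of her signal. The list lets her bet differently behind different doors even if an abstraction makes her forget her door.

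If both players entered and the sender's target is the receiver's door, the sender pays the receiver
$$\tfrac12(gb-c),$$
where $g$ is the receiver's guess, $b$ is the value of the sender's bet, and $c$ is the sender's toll. There are no other payments.

When both players enter, their entry fees cancel, so all payoffs lie in $[-1,1]$. The game has depth 2, branching $4k3^k$, and size $2+2k2^R$. Each information set of the last stage has weight $2^{-R}$, so the width is $k$.

The first lemma says that good guesses correct errors. If the bet is close to coordinate $r$, then every guess that does nearly as well as coordinate $r+1$ is equally close to that coordinate.

**Lemma 2.** *Let $f,g:\{\pm1\}^R\to\{\pm1\}$ satisfy $\Pr[f(s)\ne s_r]\le a$ and $\Pr[g(t)\ne t_{r+1}]>a$. Then*
$$\mathbb E[g(t)f(s)]\le \mathbb E[t_{r+1}f(s)]-a/2 .$$

A player who can guess a coordinate can also bet on it, and her opponent then needs the next coordinate. Chains of best responses of this kind go back to Rubinstein [12]. Simon and Tomkowicz [13] use a non-amenable semigroup action to obtain a related obstruction to measurable approximate equilibria. In our game the error does not grow along the chain, so a small abstraction must break the chain somewhere.

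**Lemma 3.** *Consider an abstraction of $\Gamma(k,p,R)$ of size less than $2^{0.979R}$. There are a player $i$, a coordinate $r$, a door $j^*$, and an assignment of bet lists to the buckets of Player $i$ with the following properties. Let $f(s)$ be the value of her bet on signal $s$, averaged over the $k$ doors, and let $\mu=\mathbb E[t_{r+1}f(s)]$. Then $\frac12-a\le\mu\le\frac12$, and*
$$\mathbb E[g(t)f(s)]\le\mu-a/2$$
*for every $g:\{\pm1\}^R\to[-1,1]$ that is constant on the opponent's buckets at door $j^*$.*

## 5 A tight bound on the amplification of solver error

Our first theorem turns the overlooked deviation of Lemma 3 into a bad approximate equilibrium.

**Theorem 1.** *Let $k\ge1$ be an integer, let $\delta\in(0,1]$, and put $p=\min\{1,\sqrt{k\delta}\}$. Let $R$ be sufficiently large, and let $n$ be the size of the zero-sum game $\Gamma(k,p,R)$. Every abstraction of size at most $n^{0.97}$, with or without perfect recall, has a $\delta$-Nash equilibrium whose regret in the original game is at least*
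$$2^{-13}\min\{1,\sqrt{k\delta}\}.$$
*The same holds for $\gamma$-distorted abstractions with $\gamma\le2^{-14}p/k$.*

In this equilibrium one player enters with probability $p$, through a uniformly random door, and always targets $j^*$. Her toll is just high enough to make door $j^*$ unprofitable for the abstract opponent. An unabstracted opponent gains $\Omega(p)$ there. The opponent could also enter simply to collect tolls, but finds her with probability only $p/k$, so an entry fee of order $p/k$ rules this out. Since she pays that fee with probability $p$, her loss in the abstraction is of order $p^2/k\le\delta$.

Our second theorem shows that no game is worse by more than a constant factor.

**Theorem 2.** *For all $h,m$, all $k\ge1$, and all $\zeta\in(0,1]$, there is an $N$ with the following property. Every two-player zero-sum game of depth at most $h$, branching at most $m$, and width at most $k$ has a perfect-recall abstraction of size at most $N$ in which, for every $\delta\ge0$, every $\delta$-Nash equilibrium has regret in the original game at most*
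$$54\sqrt{k\zeta}+20\,\delta\sqrt{k/\zeta}.$$

The abstraction is coarse except at a random set of *monitors*, where a player keeps enough information to best respond to the opponent's coarse strategies. Suppose that the player's own play reaches monitors at rate $\rho$. Then a coarse strategy with exploitability $\epsilon$ is punished by about $\rho\epsilon$ inside the abstraction, which forces $\epsilon=O(\delta/\rho)$. Mistakes made at the monitors themselves may go unpunished, but they cost only $O(k\rho)$. Balancing the two terms gives $\sqrt{k\delta}$.

Theorem 2 is an existence result. The construction uses near-optimal strategies of the original game, and $N$ is far too large for practical use. By Lemma 1 we may take $k\le m^{2h}$, so $N$ can be bounded in terms of $h$, $m$, and $\zeta$ alone.

Regret never exceeds 2, so taking $\zeta=\delta$ gives the square-root law.

**Corollary 1.** *Let $k\ge1$ be an integer and $\delta\in(0,1]$. Consider the guarantee that every $\delta$-Nash equilibrium of the abstraction has regret at most $\epsilon$ in the original game. The infimum of the $\epsilon$ for which it is attainable at width $k$ lies between $2^{-13}\min\{1,\sqrt{k\delta}\}$ and $74\min\{1,\sqrt{k\delta}\}$.*

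## 6 Consequences for prior bounds

Theorem 1 limits every valid bound that consists of $\delta$ plus abstraction terms. In our games, for every abstraction of size at most $n^{0.97}$, those terms must total at least $2^{-13}\min\{1,\sqrt{k\delta}\}-\delta$ at some $\delta$-Nash equilibrium. A sharper analysis cannot remove this loss, because the regret is really incurred.

The loss also applies to the other solution concept of [7], bounded counterfactual regret. For undistorted perfect-recall abstractions, the profile in Theorem 1 can be chosen to have counterfactual regret at most $\delta$ at one abstract information set and zero at all others (Appendix D).

One might instead seek a strategy-independent abstraction term $\eta$, and accept a larger coefficient on $\delta$. The two theorems determine this trade-off.

**Corollary 2.** *Let $k\ge1$ be an integer and $C\ge1$. Consider the guarantee that, for all $\delta\ge0$, every $\delta$-Nash equilibrium of the abstraction has regret at most $C\delta+\eta$ in the original game. The infimum of the $\eta$ for which it is attainable at width $k$ is $\Theta(\min\{1,k/C\})$, with absolute constants.*

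Thus a small abstraction term $\eta$ requires a coefficient of order $k/\eta$. With coefficient 1, the term cannot be brought below an absolute constant.

The games of Section 4 have many actions per move. For perfect-recall abstractions, these can be traded for depth.

**Corollary 3.** *For every integer $d\ge1$ there are zero-sum games of branching 2, depth $2d+5$, and arbitrarily large size $n$ with the following property. Every perfect-recall abstraction of size at most $n^{0.97}$ has a $2^{-d}$-Nash equilibrium whose regret in the original game is at least $2^{-13}$.*

Conversely, games of branching 2 and depth $h$ have width at most $4^h$. By Theorem 2, precision $\delta=2^{-2h-40}$ then suffices for regret below $2^{-13}$. The worst-case precision that bounded-size perfect-recall abstractions need for this fixed target is therefore $2^{-\Theta(h)}$.

Our examples use correlated signals and hidden moves. We do not know whether the factor $k$ is needed when all moves are public, as in poker.

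### 6.1 Necessity of the zero-sum assumption

The bounds of [7] also cover general-sum games. There, Theorem 2 has no analogue, even for an exact solver.

Take the deal of Section 4 and drop the opening, the targets, and the tolls. Each player sees her signal and chooses a guess and one bet. The receiver gets $gb$ and the sender gets 0. This game has depth 1, width 1, branching 6, and size $n=2^{R+1}$.

**Proposition 1.** *For sufficiently large $R$, every abstraction of this general-sum game of size at most $n^{0.97}$ has an exact Nash equilibrium whose regret in the original game is at least $2^{-11}$.*

*Proof.* The proof of Lemma 3 uses only the signals and the bets, so it applies with $k=1$. Say that the player it supplies is Player 1. Let her bet $f$ and guess uniformly at random. Let Player 2 bet a uniformly random sign and use the abstract guess $g$ that maximizes $\mathbb E[g(t)f(s)]$.

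Player 1 gets 0 whatever she does. Player 2 gets $\frac12\mathbb E[g(t)f(s)]$ whatever he bets. Hence the profile is an equilibrium of the abstraction. In the original game, Player 2 gains at least $a/4=2^{-11}$ by guessing coordinate $r+1$ of his signal. ∎

## A Proof of Lemma 1

For part 1, reaching an information set requires reaching its ancestors, so weights do not increase. The information sets with a given number of ancestors form an antichain, and there are at most $h$ such levels. Uniform play reaches each node with at least $m^{-2h}$ times its Chance probability, so it reaches $I$ with probability at least $m^{-2h}w(I)$. The members of an antichain are reached in disjoint events, which bounds the width.

For part 2, couple the two plays move by move. They diverge with probability at most $h\eta/2$, and payoffs differ by at most 2. Also, $x[I]$ is a product of at most $h$ numbers in $[0,1]$, each of which changes by at most $\eta$.

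For part 3, the coupled plays agree unless they reach $\mathcal A$. Each $I\in\mathcal A$ is reached with probability at most $x[I]w(I)$. ∎

## B Proof of Lemma 2

We use the following case of the two-function hypercontractivity theorem [11, Chapters 9–10]. Let $z$ be uniform on $\{\pm1\}^R$, and obtain $z'$ by flipping each coordinate independently with probability $\frac14$. Then $\mathbb E[F(z)G(z')]\le\|F\|_{3/2}\|G\|_{3/2}$ for all real functions $F,G$. Up to a shift of coordinates, $(s,t)$ is such a pair.

Let $A$ be the event $f(s)\ne s_r$, and let $B$ be the event $g(t)\ne t_{r+1}$. Since $\Pr[A]\le a<\Pr[B]$,
$$\Pr[A\cap B]\le(a\Pr[B])^{2/3}\le a^{1/3}\Pr[B]=\tfrac18\Pr[B].$$
We have $t_{r+1}-g(t)=2t_{r+1}\mathbf 1_B$, $f(s)=s_r(1-2\cdot\mathbf 1_A)$, and $t_{r+1}s_r=\xi_r$. Moreover, $\xi_r$ is independent of $t$, because $t$ is uniform for each value of $\xi$. Hence
$$\mathbb E[(t_{r+1}-g(t))f(s)]=2\,\mathbb E[\xi_r\mathbf 1_B]-4\,\mathbb E[\xi_r\mathbf 1_{A\cap B}]\ge\Pr[B]-4\Pr[A\cap B]\ge\frac a2 .\qquad∎$$

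## C Proof of Lemma 3

Let $z$ denote a uniform signal. A player *knows* $r$ at door $j$ if some $\pm1$-valued function of her bucket at that door equals $z_r$ with probability at least $1-a$. She *can send* $r$ if, for every door $j$, some map from her buckets to bets has a value $f_j(z)$ at door $j$ that equals $z_r$ with probability at least $1-a$.

Both players can send 0, by betting $\star$. A player who knows $r$ at every door can send $r$.

Suppose that whenever a player can send a coordinate $r$, her opponent knows $r+1$ at every door. By induction, both players then know every coordinate at every door. Fix a player and a door, and let $K$ be the bucket of $z$. Writing $H$ for entropy in bits and $H_2$ for binary entropy, Fano's inequality gives
$$H(K)\ge R-\sum_rH(z_r\mid K)\ge R\,(1-H_2(2^{-9}))>0.979R .$$
This contradicts the bound on the size.

Hence some Player $i$ can send some $r$, while her opponent does not know $r+1$ at some door $j^*$. At each of her buckets, use the map for door $j$ as entry $j$ of the bet list. This defines one list per bucket, even when a bucket meets several doors. We get $f=\frac1k\sum_jf_j$ and
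$$\mu=\tfrac12\mathbb E[s_rf(s)]\in[\tfrac12-a,\tfrac12].$$
For $\pm1$-valued $g$, apply Lemma 2 to each $f_j$ and average. Every $[-1,1]$-valued function of the bucket is a convex combination of $\pm1$-valued ones, so the inequality holds for it too. ∎

## D Proof of Theorem 1

For large $R$ we have $n^{0.97}<2^{0.979R}$, so Lemma 3 applies. By symmetry, assume $i=1$. Put
$$\lambda=\mu-\frac a4-\frac1{4k}\in[0,1].$$
Define an abstract strategy $x$ of Player 1 as follows. She enters with probability $p$, through a uniform door. She targets $j^*$ and uses the bet lists of Lemma 3. Independently, she guesses uniformly and sets toll 1 with probability $\lambda$. Player 2 stays out.

An opening has $k+1$ actions and every other information set has $4k3^k$, so each opening is a bucket by itself. Thus the profile is abstract, and every abstract strategy is a mixture of abstract strategies with deterministic openings.

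**Deviations of Player 2.** Staying out earns him $p\varphi$. Suppose that he enters through door $j$ instead. Let $g(t)$ be his expected guess on signal $t$, and let $\bar c\in[0,1]$ be his expected toll.

As receiver, he is involved in a further payment only if Player 1 entered and $j=j^*$. As sender, he hits her door with probability $p/k$, whatever his signal and move. His bet then contributes nothing, since her guess is uniform. His gain over staying out is therefore
$$\Delta=\mathbf 1_{j=j^*}\,\frac p4\bigl(\mathbb E[g(t)f(s)]-\lambda\bigr)+\frac{p\bar c}{4k}-\frac{5p}{16k}.\tag{1}$$

In the original game he can take $j=j^*$, $g(t)=t_{r+1}$, and $\bar c=1$. This gives
$$\Delta=\frac p4\Bigl(\frac a4+\frac1{4k}\Bigr)-\frac p{16k}=\frac{pa}{16}=2^{-13}p,$$
which is the claimed regret.

For an abstract deviation with $j=j^*$, Lemma 3 gives $\Delta\le pa/16-pa/8=-pa/16$. For $j\ne j^*$, equation (1) gives $\Delta\le-p/(16k)$. Since $2\gamma\le pa/(16k)$, both bounds are at most $-2\gamma$. Staying out is thus a best response in the abstraction, even after distortion.

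**Deviations of Player 1.** Against an opponent who stays out, she gets 0 by staying out and $-\varphi$ by entering. Since $2\gamma\le\varphi$, staying out remains optimal after distortion. Her regret in the abstraction is at most
$$p(\varphi+2\gamma)\le p^2/k\le\delta .$$
The profile is therefore a $\delta$-Nash equilibrium of the abstraction. ∎

For the remark in Section 6, take an undistorted perfect-recall abstraction. Let Player 2 choose a counterfactually optimal action at each last-stage bucket, which does not affect the argument above. He then has zero counterfactual regret everywhere. Player 1's last move does not affect her payoff, so her only counterfactual regret is $p\varphi\le\delta$, at the opening.

## E Proof of Theorem 2

Let $v_i$ be the value of the game to Player $i$. For a strategy $x$ of Player $i$ and a strategy $y$ of the opponent, define
$$\ell_i(x,y)=v_i-u_i(x,y),\qquad e(x)=\max_y\ell_i(x,y)\in[0,2].$$
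The exploitability $e$ is convex and vanishes at optimal strategies. The regret of a profile $(x,y)$ is at most $e(x)+e(y)$.

### E.1 A reference strategy

We first find a near-optimal strategy that dominates, on weighted average, the reach probabilities of all other near-optimal strategies. The logarithmic objective is that of proportional fairness [3].

**Lemma 4.** *Let $F$ be an antichain of Player $i$. She has a strategy $\tau$ with $e(\tau)\le\zeta$ and $\tau[I]>0$ on $F$, and her opponent has a strategy $\nu$, such that every strategy $x$ of Player $i$ satisfies*
$$\Phi(x):=\sum_{I\in F}w(I)\frac{x[I]}{\tau[I]}\le k\Bigl(1+\frac{\ell_i(x,\nu)}{\zeta}\Bigr).$$

*Proof.* The set $K=\{x:e(x)\le\zeta\}$ is compact and convex. It contains a completely mixed strategy, obtained by mixing an optimal strategy with weight $\zeta/2$ on uniform play. Let $\tau$ maximize $\sum_{I\in F}w(I)\log x[I]$ over $K$. Then $\tau[I]>0$ on $F$, and first-order optimality gives $\Phi(x)\le\sum_{I\in F}w(I)\le k$ for all $x\in K$.

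Now let $x$ be arbitrary. The mixture with weight $\zeta/(\zeta+e(x))$ on $x$ and the rest on an optimal strategy lies in $K$. Since $\Phi$ is linear and nonnegative, $\Phi(x)\le k(1+e(x)/\zeta)$. In other words,
$$\max_x\min_y\bigl[\Phi(x)-k(1+\ell_i(x,y)/\zeta)\bigr]\le0 .$$
The bracket is affine in each argument, so the minimax theorem supplies $\nu$. ∎

### E.2 The abstraction

**Scales.** We use a pigeonhole argument over scales, as in strong regularity lemmas [1]. Lemma 5 below specifies a function $\Psi$, depending only on $h,m,k,\zeta$, with $0<\Psi(\theta)<\theta$. Put $\theta_0=1$ and $\theta_{j+1}=\Psi(\theta_j)$.

The weights of all information sets sum to at most $2hk$. So for some $j<\lceil16hk/\zeta\rceil$, the information sets with weight in $[\theta_{j+1},\theta_j)$ have total weight at most $\zeta/8$. Fix this $j$ and put $\theta=\theta_j$. Call those information sets *medium*. Call those of weight at least $\theta$ *heavy*, and the remaining ones *light*.

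There are at most $2hk/\theta$ heavy information sets, and their ancestors are heavy. The *frontier* $F_i$ consists of the non-heavy information sets of Player $i$ whose proper ancestors are all heavy. It is an antichain, and each non-heavy information set of Player $i$ lies at or below exactly one of its members.

The *entry sequence* of a non-heavy information set lists its heavy ancestors and the actions taken at them. For $I\in F_i$, the number $x[I]$ depends only on the entry sequence of $I$ and on the behavior of $x$ at heavy information sets.

**Rounding.** Let $L=\lceil hm/\zeta\rceil$. A *grid distribution* has probabilities that are multiples of $1/L$. Every action distribution is within $m/L\le\zeta/h$ of a grid distribution in $\ell_1$. By Lemma 1, rounding one strategy changes payoffs by at most $\zeta$.

Apply Lemma 4 to $F_1$ to get $\tau_1,\nu_2$, and to $F_2$ to get $\tau_2,\nu_1$. The subscript names the player who uses the strategy. Round all four at the non-heavy information sets, keeping their names. This leaves $\tau_i[I]$ unchanged on $F_i$. Afterwards $e(\tau_i)\le2\zeta$, and every strategy $x$ of Player 1 satisfies
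$$\sum_{I\in F_1}w(I)\frac{x[I]}{\tau_1[I]}\le k\Bigl(2+\frac{\ell_1(x,\nu_2)}{\zeta}\Bigr).\tag{2}$$
The symmetric inequality holds for Player 2.

**Coarse and fine buckets.** Consider any labeling of information sets in which the label determines the number of actions. It defines a perfect-recall abstraction: two information sets of a player share a bucket when they have the same label and the same sequence of earlier label-action pairs. With $M$ labels, there are at most $2h(Mm)^h$ buckets.

The *coarse label* of a heavy information set is its identity. The coarse label of any other information set $I$ of Player $i$ consists of $|A_I|$ and the distributions that $\tau_i$ and $\nu_i$ use there. A strategy is *coarse* if it is constant on the resulting buckets. Heavy information sets are singleton buckets, and $\tau_i,\nu_i$ are coarse. Non-heavy information sets in the same coarse bucket have the same entry sequence.

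For each coarse strategy of the opponent that uses only grid distributions, fix a pure best response of Player $i$ in $\Gamma$. The *fine label* of $I$ consists of its coarse label and the list of actions that these best responses take at $I$. A strategy is *fine* if it is constant on the resulting buckets. All coarse strategies and all the listed best responses are fine.

The numbers of coarse and of fine buckets are at most some $B$ that depends only on $h,m,k,\zeta,\theta$.

**Monitors.** Given sets $\mathcal A_i\subseteq F_i$, *mark* their members and all descendants of their members. Label each marked information set by a mark together with its fine label. Label the others by their coarse labels. Let $\Gamma'$ be the resulting perfect-recall abstraction.

Two unmarked information sets share a bucket of $\Gamma'$ exactly when they share a coarse bucket. Two marked ones do so exactly when they share a fine bucket. No bucket contains both kinds. Thus $\Gamma'$ has size at most $2B$. Since $\theta$ comes from a finite list determined by $h,m,k,\zeta$, this gives the required $N$.

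It also follows that the abstract strategies of Player $i$ are exactly the strategies $\langle\alpha,\beta\rangle_{\mathcal A_i}$ that follow a fine strategy $\beta$ at marked information sets and a coarse strategy $\alpha$ elsewhere.

To choose the monitors, set
$$\rho=\tfrac12\sqrt{\zeta/k},\qquad q_I=\min\{1,\rho/\tau_i[I]\}\quad(I\in F_i).$$
Put each $I\in F_i$ into $\mathcal A_i$ with probability $q_I$, independently over both frontiers. Let $\langle\alpha,\beta\rangle$ denote the expectation of $\langle\alpha,\beta\rangle_{\mathcal A_i}$ in sequence form.

**Lemma 5.** *For a suitable $\Psi$, there are sets $\mathcal A_1,\mathcal A_2$ such that, for all coarse $\alpha_1,\alpha_2$, all fine $\beta_1,\beta_2$, and $i=1,2$,*
$$\bigl|u_1(\langle\alpha_1,\beta_1\rangle_{\mathcal A_1},\langle\alpha_2,\beta_2\rangle_{\mathcal A_2})-u_1(\langle\alpha_1,\beta_1\rangle,\langle\alpha_2,\beta_2\rangle)\bigr|\le\zeta,\tag{3}$$
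$$\Bigl|\sum_{I\in\mathcal A_i}\alpha_i[I]w(I)-\sum_{I\in F_i}q_I\alpha_i[I]w(I)\Bigr|\le\zeta.\tag{4}$$

*Proof.* Each inequality compares a function $Z$ of the independent coins with its mean. For (3), this uses bilinearity and the independence of $\mathcal A_1$ and $\mathcal A_2$. Changing the coin of $I$ changes $Z$ by at most $2w(I)$, by Lemma 1.

Fix the coins of the medium information sets arbitrarily. This shifts each mean by at most $\zeta/4$. The remaining coins satisfy $\sum_I(2w(I))^2\le8k\Psi(\theta)$.

McDiarmid's inequality [10] states that a function of independent variables with bounded differences $d_I$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-2\epsilon^2/\sum_I d_I^2)$. So $Z$ deviates from its conditional mean by more than $\zeta/4$ with probability at most
$$2\exp\bigl(-\zeta^2/(64k\Psi(\theta))\bigr).$$

For each action count, fix a finite net of the action distributions with $\ell_1$ radius $\zeta/(8hk)$. Round the four strategies to these nets, bucket by bucket. By Lemma 1, this changes $Z$ by at most $\zeta/4$ for every outcome of the coins, and hence changes its mean by at most $\zeta/4$.

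The number of functions $Z$ given by rounded strategies is at most some $Q$ depending only on $B,h,m,k,\zeta$. In particular, $Q$ does not depend on $\Psi(\theta)$. Choose $\Psi(\theta)\in(0,\theta)$ so that $2Q\exp(-\zeta^2/(64k\Psi(\theta)))<1$. By a union bound, some outcome keeps every rounded $Z$ within $\zeta/4$ of its conditional mean. The four errors of $\zeta/4$ sum to $\zeta$. ∎

### E.3 The regret bound

Fix monitors as in Lemma 5. Let $(x,y)$ be a $\delta$-Nash equilibrium of $\Gamma'$. Write
$$x=\langle\alpha,\beta\rangle_{\mathcal A_1},\qquad\bar x=\langle\alpha,\beta\rangle,\qquad\ell=\ell_1,\qquad D=2\delta+5\zeta .$$
Since $\tau_1$ is an abstract strategy, every abstract strategy $y'$ satisfies
$$u_1(x,y')\ge u_1(x,y)-\delta\ge u_1(\tau_1,y)-2\delta\ge v_1-2\zeta-2\delta .$$
By (3), for every coarse $\alpha'$ and fine $\beta'$ of Player 2,
$$\ell(\bar x,\langle\alpha',\beta'\rangle)\le D-2\zeta.\tag{5}$$

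**Player 1 rarely reaches her monitors.** Let $U=\sum_{I\in F_1}q_I\alpha[I]w(I)$. On $F_1$ we have $\bar x[I]=\alpha[I]$ and $q_I\le\rho/\tau_1[I]$. Apply (2) to $\bar x$, and apply (5) to $\nu_2=\langle\nu_2,\nu_2\rangle$. This gives
$$U\le\rho kD/\zeta.\tag{6}$$
By Lemma 1 and (4), every strategy $y'$ of the original game satisfies
$$|\ell(\bar x,y')-\ell(\alpha,y')|\le2U,\qquad|\ell(x,y')-\ell(\alpha,y')|\le2U+2\zeta.\tag{7}$$
The first inequality is obtained by averaging over the random choice of monitors.

**No fine strategy gains much against $\bar x$.** We claim that every fine strategy $b$ of Player 2 satisfies
$$\ell(\bar x,b)\le D-2\zeta+D/\rho.\tag{8}$$

For an entry sequence $\kappa$ of Player 2, write $y'[\kappa]$ and $q_\kappa$ for the common values of $y'[I]$ and $q_I$ over the $I\in F_2$ with that entry sequence. Group the leaves by the entry sequence of the member of $F_2$ above them, if there is one. This gives
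$$u_2(\bar x,y')=W(y')+\sum_\kappa y'[\kappa]\,V_\kappa(y').$$
Here $W$ collects the leaves below no member of $F_2$, and depends only on the behavior of $y'$ at heavy information sets. The term $V_\kappa$ is the contribution of group $\kappa$ with the action probabilities along $\kappa$ omitted. It depends only on behavior at non-heavy information sets with entry sequence $\kappa$, and it is a sum of one term for each frontier member in the group. Consequently,
$$u_2(\bar x,\langle\alpha',\beta'\rangle)=W(\alpha')+\sum_\kappa\alpha'[\kappa]\bigl((1-q_\kappa)V_\kappa(\alpha')+q_\kappa V_\kappa(\beta')\bigr).\tag{9}$$

Put $G_\kappa=V_\kappa(b)-V_\kappa(\tau_2)$ and $S=\{\kappa:q_\kappa<1,\ G_\kappa>0\}$. Let $\beta'$ follow $b$ at non-heavy information sets with entry sequence in $S$, and follow $\tau_2$ elsewhere. It is fine, because a non-heavy fine bucket determines its entry sequence. For $\kappa\in S$ we have $\tau_2[\kappa]q_\kappa=\rho$. Since $\ell=v_1+u_2$, equation (9) gives
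$$\ell(\bar x,\langle\tau_2,\beta'\rangle)=\ell(\bar x,\tau_2)+\rho\sum_{\kappa\in S}G_\kappa .$$
We have $\ell(\bar x,\tau_2)\ge-2\zeta$, because $e(\tau_2)\le2\zeta$. So (5) implies $\sum_{\kappa\in S}G_\kappa\le D/\rho$.

Next let $\alpha'$ follow $b$ at heavy information sets and $\tau_2$ elsewhere. This strategy is coarse. By (9),
$$\ell(\bar x,b)-\ell(\bar x,\langle\alpha',b\rangle)=\sum_\kappa b[\kappa](1-q_\kappa)G_\kappa\le\sum_{\kappa\in S}G_\kappa\le D/\rho .$$
Together with (5), this proves (8).

**Conclusion.** Round $\alpha$ to a coarse strategy $\alpha^\circ$ that uses only grid distributions. Let $b$ be the listed best response to $\alpha^\circ$, which is fine. By (7) and (8),
$$e(\alpha)\le\ell(\alpha^\circ,b)+\zeta\le\ell(\alpha,b)+2\zeta\le D+D/\rho+2U .$$
Using (7) again, then (6) and the value of $\rho$, we get
$$e(x)\le D+2\zeta+\frac D\rho+\frac{4\rho kD}\zeta=D+2\zeta+4D\sqrt{k/\zeta}\le(10\delta+27\zeta)\sqrt{k/\zeta},$$
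where the last step uses $k/\zeta\ge1$. The same bound holds for $e(y)$ by symmetry. Adding the two proves the theorem. ∎

## F Proof of Corollary 2

For the lower bound, put $p=2^{-14}\min\{1,k/C\}$ and $\delta=p^2/k$. Then $C\delta\le2^{-14}p$. The depth and branching of $\Gamma(k,p,R)$ do not depend on $R$, so Theorem 1 applies to abstractions of any fixed size once $R$ is large. It gives
$$\eta\ge2^{-13}p-C\delta\ge2^{-28}\min\{1,k/C\}.$$

For the upper bound, suppose first that $C\ge20k$. Theorem 2 with $\zeta=400k/C^2$ gives regret at most $C\delta+1080k/C$. If $C<20k$, the trivial choice $\eta=2$ is at most $40\min\{1,k/C\}$. ∎

## G Proof of Corollary 3

Take $k=2^d$ and $p=1$, and replace the list of bets by a single bet. Split each decision into private binary moves. Before the deal, a player uses one move to decide whether to enter and $d$ moves to choose a door. After the deal she first guesses. She then uses at most two moves for the bet, $d$ for the target, and one for the toll. The depth is $2d+5$. For fixed $d$ the size is $n=\Theta(2^R)$, so $n^{0.97}<2^{0.979R}$ for large $R$.

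In a perfect-recall abstraction, the information sets before the deal are singleton buckets. Every bucket after the guess determines both the door and the bucket at which the guess was made. A player can therefore make her bet any function of those two. Hence Appendix C applies, with "bucket" meaning the bucket of the guessing move, and the strategy $x$ of Appendix D is abstract.

Equation (1) holds for every continuation of Player 2. In an abstract deviation, his expected guess is constant on his guessing buckets. The rest of Appendix D applies with $\gamma=0$. It gives a $2^{-d}$-Nash equilibrium of the abstraction with regret at least $2^{-13}$ in the original game. ∎
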